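# Lyapunov small-gain theorems with moving Ω-paths for networks of hybrid systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct input-to-state stability (ISS) Lyapunov functions for networks of $n\ge2$ not necessarily ISS hybrid subsystems, using Ω-paths that move with a clock. For nonlinear max-type gains and locally Lipschitz rates, with the flow gains satisfying the small-gain condition, the construction is lossless. That is, it yields an exponential ISS Lyapunov function whenever the rates and gains guarantee pre-ISS under given compatible average and reverse average dwell-time constraints. We then treat the jump times as free. For linear rates and gains given by maxima of linear forms, again under a small-gain condition, one finite convex program determines whether any sequence of distinct jump times guarantees pre-ISS. If one does, so does an equidistant sequence. It follows that the enlargement of gains questioned by Mironchenko, Yang and Liberzon cannot be avoided in general.

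## 1 Introduction

Small-gain theorems deduce the stability of a network from estimates for its components. For input-to-state stability (ISS) [24], they were first obtained for two subsystems [16, 15]. For $n$ subsystems, a Lyapunov function can be assembled along an Ω-path, a curve on which the gain operator is contracting [9, 17]. A recent survey is [14], and the existence of such paths for infinite networks is studied in [18].

For hybrid systems [10, 3], corresponding results appear in [6, 20]. If the flows or the jumps are destabilizing, one restricts the jump times by average dwell-time (ADT) [13] or reverse average dwell-time (RADT) [12] conditions. Networks whose subsystems all have the same kind of instability are treated in [7, 8]. Mixed instabilities are handled in [20] by multiplying the Lyapunov functions of the subsystems by exponentials of clocks, which enlarges the gains.

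The closest earlier work is that of Mironchenko, Yang and Liberzon [22]; see also [25]. Their main theorem builds a candidate ISS Lyapunov function from a fixed Ω-path. Their general scheme for deriving dwell-time conditions from it requires linear rates and linear or power gains. In the mixed case it also requires a small-gain condition for enlarged gains. They propose extending the scheme to nonlinear gains, and they ask whether the enlargement can be avoided. Related work covers subsystems with different impulse sequences [5] and, for a single system, nonlinear rates [21] and time-varying Lyapunov functions [1]. To our knowledge, these results do not identify a construction for networks that uses all the information in the rates and gains. Nor do they determine when suitable jump times exist at all.

This paper addresses both questions. Section 2 fixes the framework. In Section 3, we extend the construction of [22, Theorem 2] to Ω-paths that move with a clock (Theorem 2), and we prove a converse (Theorem 3). The converse assumes max-type gains, the small-gain condition for the flow gains, and locally Lipschitz rates. It says that if every network with the given rates and gains is pre-ISS under compatible ADT/RADT constraints, then a moving Ω-path certifies this with exponential rates. The gains may be nonlinear, and the rates may change sign.

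In Section 4, the jump times are no longer prescribed. For linear rates and for gains given by maxima of linear forms, under a small-gain condition, we show that a condition on two vectors is necessary and sufficient for some sequence of distinct jump times to guarantee pre-ISS (Theorem 4). When it holds, equidistant jumps suffice and the Lyapunov function is explicit. When it fails strictly, a single Lipschitz network defeats every triggering rule with a given minimum time between jumps. For linear max-type gains, this gives the exact enlargement required (Corollary 5). Section 5 concludes.

Several ingredients come from earlier work. The maximum construction is that of [15, 9]. Clock-dependent Lyapunov functions are used in [4, 20, 2]. Lyapunov functions for max-preserving maps are derived from compositions of gains in [23]. Our converse relies on the converse Lyapunov theorem of [4]. Section 4 uses logarithmic convexity in the spirit of Kingman [19], and the principle that convexity favors evenly spaced events, familiar from Hajek's work [11].

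## 2 Framework for hybrid systems

We write $\mathbb R_+=[0,\infty)$ and use the usual classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$. Inequalities, maxima, products and powers of vectors are componentwise. The Euclidean distance from $x$ to a set $\mathcal A$ is $|x|_{\mathcal A}$. The Dini derivative is
$$\dot V(x;y)=\limsup_{h\searrow0}\frac{V(x+hy)-V(x)}{h}.$$

Consider the hybrid system
$$\dot x\in F(x,u),\quad (x,u)\in\mathcal C;\qquad x^+\in G(x,u),\quad (x,u)\in\mathcal D. \tag{1}$$
A *hybrid time domain* is a finite or infinite union $E=\bigcup_j I_j\times\{j\}$ with *flow intervals* $I_j=[t_j,t_{j+1}]$, where $0=t_0\le t_1\le\cdots$. The last interval, if there is one, may be open on the right or unbounded. We order $E$ by $t+j$, and call $E$ *simple* if all its flow intervals have positive length.

A *solution pair* $(x,u)$ on $E$ starts in $\overline{\mathcal C}\cup\mathcal D$ and has the following properties. On each $I_j$, the state is locally absolutely continuous, and the input is measurable and locally essentially bounded. Moreover, $(x,u)\in\mathcal C$ in the interior of $I_j$, and $\dot x\in F(x,u)$ almost everywhere. The second part of (1) holds at each jump. Solution pairs need not be maximal. They are *complete* if $E$ is unbounded.

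Let $\|u\|_{(t,j)}$ be the larger of the essential supremum of $|u|$ and its supremum over jump points, both taken up to $(t,j)$.

**Definition 1.** Let $\mathcal A$ be compact and let $\mathcal E$ be a family of hybrid time domains. System (1) is *pre-ISS on $\mathcal E$* with respect to $\mathcal A$ if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that
$$|x(t,j)|_{\mathcal A}\le\max\{\beta(|x(0,0)|_{\mathcal A},t+j),\ \gamma(\|u\|_{(t,j)})\}$$
along every solution pair whose domain belongs to $\mathcal E$.

A *clock* is a hybrid system
$$\dot\tau\in\Lambda,\quad \tau\in\mathcal T;\qquad \tau^+=g(\tau),\quad\tau\in\mathcal J,$$
where $\mathcal J\subset\mathcal T\subset\mathbb R^q$ are compact, $\Lambda$ is nonempty, compact and convex, and $g:\mathcal J\to\mathcal T$ is continuous. It *generates* the domains of its solutions.

The ADT and RADT conditions on $E$ require, respectively,
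$$j-j'\le\delta(t-t')+N_0, \tag{2}$$
$$t-t'\le\delta^*(j-j')+N_0^*\delta^* \tag{3}$$
whenever $(t',j')$ precedes $(t,j)$ in $E$. Here $\delta,\delta^*>0$ and $N_0,N_0^*\ge1$.

A *dwell-time class* consists of all domains satisfying a prescribed selection of these conditions: both, one, or neither. When both are imposed, we require them to be *compatible*, meaning $\delta\delta^*\ge1$. Without this, no unbounded domain satisfies both. Every dwell-time class therefore contains equidistant jumps of some period $T>0$, since (2) holds for $T\ge1/\delta$ and (3) holds for $T\le\delta^*$.

The domains satisfying (2) and (3) are exactly those generated, respectively, by the following clocks; see [4, Appendix], [20, Section IV] and [22, Section 4]:
$$\begin{aligned}
&\mathcal T=[0,N_0],&&\Lambda=[0,\delta],&&\mathcal J=[1,N_0],&&g(\tau)=\tau-1;\\
&\mathcal T=[0,N_0^*\delta^*],&&\Lambda=\{1\},&&\mathcal J=\mathcal T,&&g(\tau)=\max\{0,\tau-\delta^*\}.
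\end{aligned}$$
The *clock of a dwell-time class* is the product of the clocks of the imposed conditions. If none is imposed, it is the trivial clock $\mathcal T=\mathcal J=\Lambda=\{0\}$.

We use the following converse theorem of Cai, Teel and Goebel [4]; see also [10, Chapter 7].

**Proposition 1.** *Consider (1) without input. Let $\mathcal C$ and $\mathcal D$ be closed. Let $F$ and $G$ be outer semicontinuous, locally bounded and nonempty-valued on $\mathcal C$ and $\mathcal D$, respectively, and let $F$ be convex-valued. Suppose that a compact set $\mathcal A$ is Lyapunov stable, all solutions are bounded, and all complete solutions converge to $\mathcal A$. Then there is a smooth function $U$, bounded above and below by $\mathcal K_\infty$ functions of $|x|_{\mathcal A}$, such that*
$$\nabla U(x)\cdot y\le-U(x)\quad(x\in\mathcal C,\ y\in F(x)),$$
$$U(y)\le e^{-1}U(x)\quad(x\in\mathcal D,\ y\in G(x)).$$

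## 3 Interconnections and small-gain theorems

A *network* is a system (1) with $x=(x_1,\dots,x_n)$, $x_i\in\mathbb R^{N_i}$, $F=F_1\times\dots\times F_n$ and $G=G_1\times\dots\times G_n$. Stability refers to a product $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_n$ of compact sets.

*Lyapunov data* consist of continuous rates $\varphi_i:\mathbb R_+\to\mathbb R$ with $\varphi_i(0)=0$, and two continuous monotone operators $\Gamma,\Delta:\mathbb R^n_+\to\mathbb R^n_+$ vanishing at $0$.

**Definition 2.** A network *has these data* if there are continuous functions $V_i:\mathbb R^{N_i}\to\mathbb R_+$ and gains $\chi_i\in\mathcal K$ with the following properties, where $\mathbf V(x)=(V_1(x_1),\dots,V_n(x_n))$.

1. $V_i$ is locally Lipschitz outside $\mathcal A_i$, and is bounded above and below by $\mathcal K_\infty$ functions of $|x_i|_{\mathcal A_i}$.
2. For $(x,u)\in\mathcal C$, $x_i\notin\mathcal A_i$ and $y_i\in F_i(x,u)$,
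$$V_i(x_i)\ge\max\{\Gamma_i(\mathbf V(x)),\chi_i(|u|)\}\ \Longrightarrow\ \dot V_i(x_i;y_i)\le-\varphi_i(V_i(x_i)). \tag{4}$$
3. For $(x,u)\in\mathcal D$ and $y_i\in G_i(x,u)$,
$$V_i(y_i)\le\max\{\Delta_i(\mathbf V(x)),\chi_i(|u|)\}. \tag{5}$$

The data are of *max type* if
$$\Gamma_i(v)=\max_k\chi_{ik}(v_k),\qquad\Delta_i(v)=\max_k\alpha_{ik}(v_k),$$
where $\chi_{ik},\alpha_{ik}\in\mathcal K\cup\{0\}$ and $\chi_{ii}=0$. The data in [22] have this form, with $\alpha_{ik}=\chi_{ik}$ for $i\neq k$. The *small-gain condition* is
$$\Gamma(v)\ge v\ \Longrightarrow\ v=0. \tag{6}$$

### 3.1 Constructing Lyapunov functions

**Definition 3.** Fix a clock. Let $U_i:\mathbb R_+\times\mathcal T\to\mathbb R_+$ be continuous, with $U_i(\cdot,\tau)\in\mathcal K_\infty$ for each $\tau$, and let $\sigma_i(\cdot,\tau)$ be the inverse of $U_i(\cdot,\tau)$. Let $\varphi:(0,\infty)\to\mathbb R$ be continuous and let $\alpha\in\mathcal K$. We call $\sigma=(\sigma_1,\dots,\sigma_n)$ a *moving Ω-path with rates $\varphi,\alpha$* if the following hold.

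1. On $(0,\infty)\times\mathcal T$, each $U_i$ agrees with a $C^1$ function defined on a neighborhood of this set, and
$$-\varphi_i(v)\,\partial_vU_i(v,\tau)+\nabla_\tau U_i(v,\tau)\cdot f\le-\varphi(U_i(v,\tau))\qquad\forall f\in\Lambda. \tag{7}$$
2. For $r\ge0$ and $\tau\in\mathcal T$,
$$\Gamma(\sigma(r,\tau))\le\sigma(r,\tau). \tag{8}$$
3. For $r\ge0$ and $\tau\in\mathcal J$,
$$\Delta(\sigma(r,\tau))\le\sigma(\alpha(r),g(\tau)). \tag{9}$$

Derivatives at boundary points of $\mathcal T$ refer to the $C^1$ extensions. Note that (8) involves the original gains, and compares all subsystems at the same value of the clock.

**Theorem 2.** *Suppose that a network has data admitting a moving Ω-path with rates $\varphi,\alpha$. Set*
$$W(x,\tau)=\max_iU_i(V_i(x_i),\tau). \tag{10}$$
*Then $W$ is bounded above and below by $\mathcal K_\infty$ functions of $|x|_{\mathcal A}$, and there is $\chi\in\mathcal K$ such that:*

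1. *if $(x,u)\in\mathcal C$, $x\notin\mathcal A$, $\tau\in\mathcal T$ and $W(x,\tau)\ge\chi(|u|)$, then*
$$\dot W((x,\tau);(y,f))\le-\varphi(W(x,\tau))\qquad\forall y\in F(x,u),\ f\in\Lambda;$$
2. *if $(x,u)\in\mathcal D$ and $\tau\in\mathcal J$, then*
$$W(y,g(\tau))\le\max\{\alpha(W(x,\tau)),\chi(|u|)\}\qquad\forall y\in G(x,u).$$

*If $\varphi(r)=\lambda r$ and $\alpha(r)=e^{-\eta}r$ with $\lambda,\eta>0$, then the network is pre-ISS on the domains generated by the clock.*

*Proof.* Since $\mathcal T$ is compact, the functions $\underline U=\min_{i,\tau}U_i(\cdot,\tau)$ and $\overline U=\max_{i,\tau}U_i(\cdot,\tau)$ belong to $\mathcal K_\infty$. The bounds on $W$ follow from
$$\underline U\big(\max_iV_i(x_i)\big)\le W(x,\tau)\le\overline U\big(\max_iV_i(x_i)\big).$$
Put $\chi=\overline U\circ\max_i\chi_i$ and $r=W(x,\tau)$. Then $\mathbf V(x)\le\sigma(r,\tau)$.

Under the assumptions of item 1, let $i$ attain the maximum in (10). Then $x_i\notin\mathcal A_i$, and (8) gives
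$$V_i(x_i)=\sigma_i(r,\tau)\ge\Gamma_i(\sigma(r,\tau))\ge\Gamma_i(\mathbf V(x)).$$
Also $r\ge U_i(\chi_i(|u|),\tau)$, so $V_i(x_i)\ge\chi_i(|u|)$. Thus (4) applies. As $\partial_vU_i\ge0$, the chain rule and (7) bound the Dini derivative of the $i$-th term of (10) by $-\varphi(r)$. Near $(x,\tau)$, the function $W$ is the maximum of these finitely many locally Lipschitz terms. This proves item 1.

At a jump, (5) and (9) give
$$V_i(y_i)\le\max\{\sigma_i(\alpha(r),g(\tau)),\chi_i(|u|)\}.$$
Applying $U_i(\cdot,g(\tau))$ proves item 2.

For the last claim, take a solution pair and a clock solution with the same domain. Fix $(t,j)$ and put $M=\chi(\|u\|_{(t,j)})$. Up to $(t,j)$, we have $\dot W\le-\lambda W$ almost everywhere on the flow intervals where $W>M$, and $W^+\le\max\{e^{-\eta}W,M\}$ at jumps. In particular, $W$ cannot exceed $M$ once it is at most $M$. Hence
$$W(t,j)\le\max\{e^{-\lambda t-\eta j}W(0,0),M\},$$
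and the bounds on $W$ give pre-ISS. ∎

**Remark 1.** With the trivial clock and a smooth Ω-path, take $U_i=\sigma_i^{-1}$ and
$$\varphi(r)=\min_i(\sigma_i^{-1})'(\sigma_i(r))\,\varphi_i(\sigma_i(r)),\qquad\alpha(r)=\max_i\sigma_i^{-1}(\Delta_i(\sigma(r))).$$
Theorem 2 then gives the function and the rates of [22, Theorem 2]. The modifications in [22, Section 4] correspond to the choices $U_i(v,\tau)=\sigma_i^{-1}(e^{\pm L_i\tau_i}v)$.

### 3.2 A converse theorem

Let the data be of max type, with each $\varphi_i$ locally Lipschitz on $\mathbb R_+$. Denote by $\Phi_i^h(r)$ the solution of $\dot v=-\varphi_i(v)$, $v(0)=r$, at time $h$. Set it equal to $\infty$ from the escape time onward. As a map into $[0,\infty]$, it is continuous in $(h,r)$ and nondecreasing in $r$.

A *walk* $\omega$ consists of indices $i_0,\dots,i_p$, durations $h_0,\dots,h_p\ge0$, and a label "transfer" or "jump" on each step $i_{\ell-1}\to i_\ell$. Its *gain* is
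$$\gamma_\omega=\Phi_{i_p}^{h_p}\circ\gamma_p\circ\dots\circ\Phi_{i_1}^{h_1}\circ\gamma_1\circ\Phi_{i_0}^{h_0},$$
where $\gamma_\ell=\chi_{i_\ell i_{\ell-1}}$ for a transfer and $\gamma_\ell=\alpha_{i_\ell i_{\ell-1}}$ for a jump. We set $\gamma_\omega(r)=\infty$ if any intermediate value is infinite.

The walk determines a compact hybrid time domain $E(\omega)$: durations advance $t$, jumps advance $j$, and transfers advance neither. Let $|\omega|$ be the final value of $t+j$.

**Theorem 3.** *Let the data be of max type, let each $\varphi_i$ be locally Lipschitz on $\mathbb R_+$, and let (6) hold. For a dwell-time class $\mathcal E$, the following are equivalent.*

1. *Every network with these data is pre-ISS on $\mathcal E$.*
2. *There is $\beta\in\mathcal{KL}$ such that $\gamma_\omega(r)\le\beta(r,|\omega|)$ for all $r\ge0$ and all walks with $E(\omega)\in\mathcal E$.*
3. *For the clock of $\mathcal E$, there is a moving Ω-path with smooth $U_i$ and with rates $\varphi(r)=r$ and $\alpha(r)=e^{-1}r$.*

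*Proof.* The implication 3 ⇒ 1 follows from Theorem 2.

**1 ⇒ 2.** Define an input-free network $\Sigma^*$ with scalar states, $\mathcal A=\{0\}$, flow and jump sets $\mathbb R_+^n$, jump map $\Delta$, and
$$F_i^*(x)=\begin{cases}(-\infty,-\varphi_i(x_i)]&\text{if }x_i\ge\Gamma_i(x),\\ \mathbb R&\text{otherwise.}\end{cases} \tag{11}$$
It has the given data, with $V_i=|x_i|$. Hence there is $\beta\in\mathcal{KL}$ such that its solutions with domain in $\mathcal E$ satisfy
$$|x(t,j)|\le\beta(|x(0,0)|,t+j).$$

We show that $\Sigma^*$ can follow each operation of a walk with arbitrarily small loss. Let $x$ be a solution on a compact domain with end point $(t,j)$, and let $z=x_i(t,j)$.

*Flow.* Take $R\ge\max_kx_k(t,j)$, and continue every component by
$$x_k(t+s,j)=\min\{\Phi_k^s(x_k(t,j)),R\}.$$
Solutions of scalar autonomous equations are monotone in time, and the truncation acts only if $-\varphi_k(R)>0$. Thus $\dot x_k\le-\varphi_k(x_k)$ almost everywhere, and the continuation is a solution. As $R\to\infty$, the value $x_i(t+h,j)$ tends to $\Phi_i^h(z)$.

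*Jump.* Appending a jump gives $x_k(t,j+1)\ge\alpha_{ki}(z)$.

*Transfer.* Suppose that the last flow interval has positive length, and let $0<y<\chi_{ki}(z)$; in particular $k\ne i$. Choose a subinterval $[t-\varepsilon,t]$ of that flow interval on which $\chi_{ki}(x_i)>y$. On this subinterval, replace $x_k$ by
$$\tilde x_k(s,j)=\max\{x_k(s,j),\ y(s-t+\varepsilon)/\varepsilon\},$$
and leave the other components unchanged. Where $\tilde x_k>x_k$, we have $\tilde x_k\le y<\Gamma_k(\tilde x)$, so (11) does not constrain this component. For any $l$, almost everywhere on the set where $\tilde x_l=x_l$, the two derivatives agree. On that set $F_l^*(x)\subset F_l^*(\tilde x)$, because $\Gamma(\tilde x)\ge\Gamma(x)$. So $\tilde x$ is a solution with the same domain and initial value, and $\tilde x_k(t,j)\ge y$.

Now let $E(\omega)\in\mathcal E$, and suppose first that all $h_\ell>0$. Start from $r$ times the $i_0$-th unit vector, and apply these constructions in the order given by $\omega$. The maps involved are continuous and nondecreasing. By induction, each intermediate value of $\gamma_\omega(r)$ is at most the supremum of the corresponding component over solutions on the corresponding initial part of $E(\omega)$. Therefore all intermediate values are at most $\beta(r,0)$, and $\gamma_\omega(r)\le\beta(r,|\omega|)$.

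For a general walk, keep the indices and labels fixed. Conditions (2) and (3) need only be checked at end points of flow intervals, so they are linear inequalities in $h=(h_0,\dots,h_p)$. They have a positive solution $h^*$, obtained by subdividing the flow intervals of an equidistant domain in $\mathcal E$. The preceding bounds apply to the durations $(1-\varepsilon)h+\varepsilon h^*$. Letting $\varepsilon\searrow0$ in the successive intermediate values proves item 2.

**2 ⇒ 3.** We encode the walks in an auxiliary hybrid system with state
$$(i,v,\tau)\in\mathcal Z=\{1,\dots,n\}\times\mathbb R_+\times\mathcal T.$$
Its flow and jump sets both equal $\mathcal Z$. During flow, $i$ is constant and
$$(\dot v,\dot\tau)\in\big\{\big(-\mu\varphi_i(v)-(1-\mu)v,\ \mu f\big):\mu\in[0,1],\ f\in\Lambda\big\}. \tag{12}$$
For each $k$, it may make a *transfer* to $(k,\chi_{ki}(v),\tau)$. If $\tau\in\mathcal J$, it may also make a *clock jump* to $(k,\alpha_{ki}(v),g(\tau))$. The choice $\mu=0$ lets $v$ decay while the clock is stopped. It is included to force the Lyapunov function to increase with $v$.

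The set in (12) is the convex hull of the point $(-v,0)$ and the set $\{-\varphi_i(v)\}\times\Lambda$. Since $\mathcal J$ is closed and all the maps are continuous, the regularity assumptions of Proposition 1 hold. We verify its stability assumptions for the compact set $\mathcal Z_0=\{(i,v,\tau)\in\mathcal Z:v=0\}$.

Take a solution with initial value $v_0$ of $v$, and choose $\mu$ and $f$ measurably along it, by Filippov's lemma. Each compact initial part defines a walk. Its steps are the transfers and clock jumps, and its durations are the integrals of $\mu$ over the flow intervals. Write $t$ for the accumulated integral of $\mu$, and $j$ for the number of clock jumps.

Between $(t',j')$ and $(t,j)$, an ADT clock increases by at most $\delta(t-t')-(j-j')$, and an RADT clock increases by at least $(t-t')-\delta^*(j-j')$. The ranges of these clocks give (2) and (3), respectively. Thus the domain of the walk belongs to $\mathcal E$. Since $\dot v\le-\mu\varphi_i(v)$, scalar comparison and item 2 yield
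$$v\le\beta(v_0,t+j).$$
This proves stability and boundedness. It also proves convergence when $t+j\to\infty$.

It remains to consider a complete solution along which $t+j$ is bounded. Then $\mu$ is integrable and there are finitely many clock jumps. Since $v$ is bounded, there is a constant $H$ with
$$\dot v\le-v+H\mu. \tag{13}$$
If there are finitely many transfers, the solution eventually flows forever, and (13) gives $v\to0$.

Suppose there are infinitely many transfers. Let $v_k^*$ be the upper limit of $v$ over the hybrid times at which $i=k$, with $v_k^*=0$ if $k$ is eventually not visited. Every sufficiently late visit to $k$ begins with a transfer. By (13), the increase of $v$ during that visit is at most $H$ times a tail of $\int\mu$, which tends to zero. Hence $v_k^*\le\max_i\chi_{ki}(v_i^*)$ for every $k$. By (6), $v^*=0$, so again $v\to0$.

Let $U$ be given by Proposition 1, and set $U_i(v,\tau)=U(i,v,\tau)$. Taking $\mu=0$ in (12) gives $v\,\partial_vU_i\ge U_i>0$ for $v>0$. Together with the bounds on $U$, this shows that $U_i(\cdot,\tau)\in\mathcal K_\infty$. Taking $\mu=1$ gives (7) with $\varphi(r)=r$. Finally, the jump inequality at $v=\sigma_i(r,\tau)$ gives
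$$\chi_{ki}(\sigma_i(r,\tau))\le\sigma_k(r/e,\tau),\qquad \alpha_{ki}(\sigma_i(r,\tau))\le\sigma_k(r/e,g(\tau)),$$
the latter for $\tau\in\mathcal J$. Maximizing over $i$ yields (8) and (9). ∎

Under the assumptions of Theorem 3, any argument that derives pre-ISS on a dwell-time class from the data alone can therefore be replaced by the function (10). In particular, nonlinear gains do not require a separate dwell-time theorem for non-exponential Lyapunov functions.

## 4 Choosing the jump times

In the scheme of [22], the dwell-time conditions are an output of the analysis. We now ask whether the data guarantee stability for some choice of jump times, however irregular.

Call the data *polyhedral* if $\varphi_i(r)=c_ir$ with $c_i\in\mathbb R$, each $\Gamma_i$ and $\Delta_i$ is a maximum of finitely many linear forms with nonnegative coefficients, and no $\Delta_i$ is identically zero. This includes linear gains of max type and of sum type. We use the small-gain condition in the form
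$$\Gamma(w)<w\quad\text{for some }w>0, \tag{14}$$
and write $|x|_w=\max_i|x_i|/w_i$ and $\bar c=\max_i|c_i|$.

Applying Hölder's inequality to each linear form shows that both $\Psi=\Gamma$ and $\Psi=\Delta$ satisfy
$$\Psi\Big(\prod_j(z^j)^{p_j}\Big)\le\prod_j\Psi(z^j)^{p_j} \tag{15}$$
for positive vectors $z^j$ and positive weights $p_j$ with sum $1$.

### 4.1 A two-point small-gain condition

Let $\rho_*$ be the infimum of all $\rho>0$ for which there are vectors $a,b>0$ and a number $T>0$ with
$$\Gamma(a)\le a,\qquad\Gamma(b)\le b,\qquad e^{-c_iT}a_i\le b_i\ \ \forall i,\qquad\Delta(b)\le\rho a. \tag{16}$$
It is finite, as $(a,b,T)=(w,e^{\bar c}w,1)$ shows. By (15), this is a convex program in the $2n+2$ variables $\ln a$, $\ln b$, $T$ and $\ln\rho$. For max-type data its constraints are linear. A fixed linear Ω-path, as in [22, Theorem 4], corresponds to taking $b$ proportional to $a$.

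The stability result uses the clock
$$\mathcal T=[0,1],\qquad\Lambda=[1/T_2,1/T_1],\qquad\mathcal J=\{1\},\qquad g(1)=0. \tag{17}$$
It generates every domain whose flow intervals have length at most $T_2$, and length at least $T_1$ when they lie between two jumps. These domains form the dwell-time class $\mathcal E[T_1,T_2]$ with $\delta=1/T_1$, $\delta^*=T_2$ and $N_0=N_0^*=1$.

The instability result uses the networks
$$\Sigma_K:\qquad\dot x_i=-c_ix_i+K\max\{0,\Gamma_i(x)-x_i\},\qquad x^+=\Delta(x),$$
with $K>0$ and with flow and jump sets $\mathbb R^n_+$. They are globally Lipschitz, preserve positivity, and have the given data with $V_i=|x_i|$.

**Theorem 4.** *For polyhedral data satisfying (14), the following are equivalent.*

1. *$\rho_*<1$.*
2. *There are $0<T_1<T_2$ such that every network with these data is pre-ISS on $\mathcal E[T_1,T_2]$.*
3. *There is an unbounded simple domain $E$ such that every network with these data is pre-ISS on $\{E\}$.*

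*More precisely, suppose (16) holds with $\rho<1$, and let $0<\kappa<-\ln\rho$. Then, for $T_1<T<T_2$ close enough to $T$, Theorem 2 applies to the clock (17) and the function*
$$W(x,\tau)=e^{-\kappa\tau}\max_i\frac{V_i(x_i)}{a_i^{1-\tau}b_i^{\tau}}, \tag{18}$$
*with $\lambda=\kappa/(2T)$ and $e^{-\eta}=e^\kappa\rho$.*

*If $\rho_*>1$, then for every $h>0$ there is $K$ such that no complete solution of $\Sigma_K$ with $x(0,0)>0$ and with all flow intervals of length at least $h$ converges to $0$.*

The last assertion holds for all such solutions of one network. It therefore covers jump times chosen from the state, from its history, or with full knowledge of the dynamics.

For the proof, we associate a vector $Q(y)$ with each $y>0$. The sequence $z^0=y$, $z^{\ell+1}=\max\{y,\Gamma(z^\ell)\}$ is nondecreasing and, by (14), bounded by $|y|_ww$. Its limit $Q(y)$ satisfies
$$Q(y)=\max\{y,\Gamma(Q(y))\},\qquad y\le Q(y)\le|y|_w\,w. \tag{19}$$

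**Lemma 1.** *Under the assumptions of Theorem 4, let $\theta\in(0,1)$ and $h>0$. There are $\varepsilon\in(0,h/3]$ and $K>0$ such that every flow of $\Sigma_K$ with $x(0)>0$ satisfies $x(\varepsilon)\ge\theta Q(x(0))$.*

*Proof.* Put $y=x(0)$, $a=Q(y)$ and $S=\{i:a_i>y_i\}$. For $i\in S$, (19) gives $a_i=\Gamma_i(a)$. Choose one of the linear forms $\ell_i$ defining $\Gamma_i$ with $\ell_i(a)=a_i$. Define a matrix $B$ by
$$(Bz)_i=\ell_i(z)-z_i\quad(i\in S),\qquad(Bz)_i=0\quad(i\notin S).$$
Then $B$ has nonnegative off-diagonal entries, and $Ba=0$.

If $S$ is nonempty, (14) gives $B_{SS}w_S<0$, so the block $B_{SS}$ is Hurwitz. In all cases, the nonnegative matrices $e^{Bs}$ converge to a matrix $P$ as $s\to\infty$, and $P$ annihilates vectors supported in $S$. Since $y-a$ is such a vector, $Py=Pa=a$.

Only finitely many matrices $B$ can occur. Hence there is $s_0$, independent of $y$, such that $e^{Bs}\ge\sqrt\theta\,P$ entrywise for $s\ge s_0$. Choose $\varepsilon\in(0,h/3]$ with $e^{-\bar c\varepsilon}\ge\sqrt\theta$, and then $K>0$ with $K\varepsilon\ge s_0$. The flow satisfies $\dot x\ge(-\bar cI+KB)x$. Variation of constants gives
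$$x(\varepsilon)\ge e^{-\bar c\varepsilon}e^{K\varepsilon B}y\ge\theta Py=\theta a.\qquad∎$$

*Proof of Theorem 4.* **1 ⇒ 2.** Let (16) hold with $\rho<1$, and take $\kappa$ as in the statement. Put $L_i=\ln(b_i/a_i)$ and
$$\sigma(r,\tau)=re^{\kappa\tau}a^{1-\tau}b^\tau,\qquad U_i(v,\tau)=e^{-(\kappa+L_i)\tau}v/a_i.$$
Homogeneity, (15) and (16) give (8). Also
$$\Delta(\sigma(r,1))=re^\kappa\Delta(b)\le\sigma(e^\kappa\rho r,0),$$
which is (9).

The left side of (7) equals $-(c_i+(\kappa+L_i)f)U_i$. Since $L_i\ge-c_iT$, the coefficient $c_i+(\kappa+L_i)f$ is at least $\kappa/T$ at $f=1/T$. It is therefore at least $\kappa/(2T)$ on $\Lambda$ when $T_1$ and $T_2$ are close to $T$. Theorem 2 gives item 2 and the assertion about (18).

**2 ⇒ 3.** Take equidistant jumps with a period in $[T_1,T_2]$.

**A lower bound.** Fix $\theta\in(0,1)$ and $h>0$, and take $\varepsilon$ and $K$ from Lemma 1. Consider a solution of $\Sigma_K$ with $x(0,0)\ge\nu w$, where $\nu>0$. Suppose that it has at least $m\ge1$ jumps, and that its first $m$ flow intervals have length at least $h$. We claim that
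$$|x(t_m,m)|_w\ge\nu\,(\theta^2\rho_*)^m. \tag{20}$$

Define $a^j=Q(x(t_j,j))$ for $0\le j\le m$. For $j<m$, define
$$b^j=\theta^{-1}Q(x(t_{j+1}-\varepsilon,j)),\qquad T^j=t_{j+1}-t_j-2\varepsilon>0.$$
By (19), $\Gamma(a^j)\le a^j$ and $\Gamma(b^j)\le b^j$.

Lemma 1 gives $x(t_j+\varepsilon,j)\ge\theta a^j$. Since $\dot x_i\ge-c_ix_i$,
$$b_i^j\ge\theta^{-1}x_i(t_{j+1}-\varepsilon,j)\ge e^{-c_iT^j}a_i^j.$$
A second application of Lemma 1 gives $x(t_{j+1},j)\ge\theta^2b^j$. Therefore
$$a^{j+1}\ge\Delta(x(t_{j+1},j))\ge\theta^2\Delta(b^j).$$

Let $a$ and $b$ be the geometric means of the $a^j$ and the $b^j$ over $j=0,\dots,m-1$. Let $T$ be the arithmetic mean of the $T^j$. By (15) and the inequalities above, they satisfy the first three conditions in (16). Moreover,
$$\Delta(b)\le\theta^{-2}\prod_{j=0}^{m-1}(a^{j+1})^{1/m}=\theta^{-2}\,(a^m/a^0)^{1/m}\,a.$$
The definition of $\rho_*$ now gives $(\theta^2\rho_*)^m\le\max_ia_i^m/a_i^0$. By (19), $a^m\le|x(t_m,m)|_ww$ and $a^0\ge\nu w$. This proves (20).

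We also need to handle finitely many jumps. If all $c_i$ are positive, the choice $a=w$, $b=e^{-T\min_ic_i}w$ with $T\to\infty$ gives $\rho_*=0$. Thus $\rho_*\ge1$ implies that some $c_i\le0$, and then $x_i$ is nondecreasing along flows of $\Sigma_K$. In that case no positive complete solution with finitely many jumps converges to $0$.

**3 ⇒ 1.** Suppose that $\rho_*\ge1$, and let $E$ be unbounded and simple. Define $\Sigma^*$ by (11), with jump map $\Delta$. It has the given data, and every solution of every $\Sigma_K$ is a solution of $\Sigma^*$.

If $E$ has finitely many jumps, the preceding paragraph shows that $\Sigma^*$ is not pre-ISS on $\{E\}$. Otherwise, fix $m$. Let $h$ be the shortest length of the first $m$ flow intervals, and choose $\theta$ with $\theta^{2m}\ge1/2$. By (20), $\Sigma^*$ has a solution on $E$ with $x(0,0)=w$ and $|x(t_m,m)|_w\ge1/2$. As $m$ is arbitrary, no $\mathcal{KL}$ estimate can hold.

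**The case $\rho_*>1$.** Choose $\theta$ with $\theta^2\rho_*>1$, and take $K$ from Lemma 1 for the given $h$. A solution as in the statement is unbounded by (20) if it has infinitely many jumps. If it has finitely many, it does not converge to $0$, as shown above. ∎

**Remark 2.** Equidistant jumps need not suffice for general nonlinear data. Take $n=2$, $\Gamma=0$, $\varphi_1(r)=r$ and $\varphi_2(r)=-r$. In the coordinates $z_i=\ln v_i$, define $\Delta$ by
$$z_1^+=z_1+1+p(z_1),\qquad z_2^+=z_2-1+p(z_2),\qquad p(z)=\tfrac1{10}(\sin2\pi z-1).$$
These maps are increasing. For period $T$, the return maps are $z\mapsto z\pm(1-T)+p(z)$. One of them maps $[1/4,\infty)$ into itself, so no period guarantees stability.

Now let the flow intervals have lengths $1/2$ and $3/2$ alternately. We have $p(z)+p(z\pm\frac12)=-\frac15$, $|p|\le\frac15$ and $|p'|\le\frac\pi5$. Over two jumps and two flow intervals, each coordinate therefore changes by
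$$p(z)+p\big(z\pm\tfrac12+p(z)\big)\le-\tfrac15+\tfrac{\pi}{25}<0.$$
Both scalar systems decay exponentially, uniformly in the initial time. By comparison, every network with these data is pre-ISS on this domain.

### 4.2 Enlarging the internal gains

Consider linear max-type data, with $\varphi_i(r)=c_ir$ and
$$\Gamma_i(v)=\max_{k\ne i}\chi_{ik}v_k,\qquad\Delta_i(v)=\max\Big\{e^{-d_i}v_i,\ \max_{k\ne i}\alpha_{ik}v_k\Big\}, \tag{21}$$
where $\chi_{ik},\alpha_{ik}\ge0$ are numbers.

We use a standard fact. All cycle products of a nonnegative matrix $(M_{ik})$ are less than $1$ if and only if there is $a>0$ with $M_{ik}a_k<a_i$ for all $i,k$. For one direction, multiply these inequalities around a cycle. For the other, scale $M$ by a factor slightly greater than $1$, and let $a_i$ be the largest product along a path ending at $i$, including the empty path.

**Corollary 5.** *Let the data be given by (21), with all cycle products of $(\chi_{ik})$ less than $1$.*

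1. *We have $\rho_*<1$ if and only if there are $T>0$ and numbers $L_i$ with $-c_iT\le L_i<d_i$ such that all cycle products of the gains*
$$\hat\chi_{ik}=\max\{\chi_{ik},\ e^{L_k-L_i}\chi_{ik},\ e^{L_k}\alpha_{ik}\},\qquad i\ne k,$$
*are less than $1$.*
2. *Suppose that a cycle of $(\chi_{ik})$ with product $\Pi$ passes through subsystems $k$ and $l$, where $c_k<0<c_l$ and $d_l<0$. If*
$$\Pi\ge\exp\big(-|d_l|(1+|c_k|/c_l)\big), \tag{22}$$
*then $\rho_*\ge1$. If (22) is strict, then $\rho_*>1$.*

*Proof.* Condition (14) holds by the fact just recalled. Suppose that (16) holds with $\rho<1$. Replace $(\ln a,\ln b,T)$ by a convex combination that gives a small positive weight to $(\ln w,\ln(e^{\bar c}w),1)$. By (15), this makes both inequalities involving $\Gamma$ strict, and keeps (16) valid with some $\rho<1$.

Writing $b_i=e^{L_i}a_i$, we see that $\rho_*<1$ is equivalent to the solvability of
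$$-c_iT\le L_i<d_i,\qquad\hat\chi_{ik}a_k<a_i\quad(i\ne k),$$
with $a>0$ and $T>0$. This proves item 1.

For item 2, suppose that $\rho_*<1$. From $-c_lT\le L_l<d_l$ we get $T>|d_l|/c_l$. Hence
$$L_k-L_l>|c_k|T+|d_l|>|d_l|(1+|c_k|/c_l).$$
Along the part of the cycle from $k$ to $l$, use the second term in the definition of $\hat\chi$. Along the rest, use the first. This gives $e^{L_k-L_l}\Pi<1$, contradicting (22).

If (22) is strict, it remains valid when $\Delta$ is replaced by $e^{-\varepsilon}\Delta$ for small $\varepsilon>0$. This replacement multiplies $\rho_*$ by $e^{-\varepsilon}$, so $\rho_*\ge e^\varepsilon>1$. ∎

Thus a flow gain needs to be enlarged only by the factor $\max\{1,e^{L_k-L_i}\}$, which depends on the difference between the weights of two subsystems. On a cycle containing both kinds of instability, some enlargement is unavoidable.

### 4.3 Example

Consider a ring of $2m$ subsystems with data (21) and uncoupled jumps, that is, $\alpha_{ik}=0$. The only nonzero flow gains are $\chi_{i+1,i}$, with indices modulo $2m$. Let their product be $\Pi<1$, and let
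$$(c_i,d_i)=(-1,2)\quad(i\le m),\qquad(c_i,d_i)=(2,-1)\quad(i>m).$$
For any period $T\in(1/2,2)$ we have $c_iT+d_i>0$ for all $i$. So each subsystem is stable on its own for these periods, and the original gains satisfy the small-gain condition.

By item 2 of Corollary 5, $\rho_*<1$ requires $\Pi<e^{-3/2}$. Conversely, take $T\in(1/2,2)$, and put $L_i=T$ for $i\le m$ and $L_i=-2T$ for $i>m$. Only the gain $\chi_{m+1,m}$ is enlarged, by the factor $e^{3T}$. Taking $T$ close to $1/2$, we obtain
$$\rho_*<1\iff\Pi<e^{-3/2}.$$

For $e^{-3/2}<\Pi<1$, Theorem 4 gives, for each $h>0$, a Lipschitz network with these data that cannot be stabilized by any jump times with flow intervals of length at least $h$. This answers in the negative the question in [22, Section 5] of whether one can always dispense with enlarging the gains.

The enlargement used in [22] can nevertheless be far larger than necessary:

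- Its ADT modification multiplies $m$ gains by $e^{L_iN_{0i}}>e$, since it needs $L_i>1$.
- Its RADT modification multiplies $m$ gains by $e^{L_iN_{0i}^*\delta_i^*}>e^{1/2}$. Here it needs $L_i>1$, and stability of the second group requires $\delta_i^*>1/2$.

Either version therefore requires at least $\Pi<e^{-m/2}$. The exact threshold $e^{-3/2}$ does not depend on the size of the ring.

## 5 Conclusion and future research

Moving Ω-paths extend the Lyapunov construction of [22]. For max-type data with locally Lipschitz rates and the small-gain condition (6), they certify pre-ISS on every dwell-time class on which the data guarantee it. For polyhedral data satisfying (14), the analysis reduces to the following steps.

1. Compute $\rho_*$ from the convex program (16).
2. If $\rho_*<1$, obtain a range of dwell-times and the Lyapunov function (18).
3. If $\rho_*\ge1$, conclude that the data do not guarantee pre-ISS on any unbounded domain whose flow intervals all have positive length.

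The necessity statements concern all networks with the given data. A particular network may be stable for reasons that its chosen Lyapunov functions do not record.

Several questions remain open. Theorem 3 is an existence result, and a general method for computing its paths would be useful. Its proof also relies on the max-type structure. Theorem 4 does not cover simultaneous jumps. Finally, Remark 2 shows that a criterion for the existence of suitable jump times under general nonlinear data must allow unequal spacing.

## References

[1] P. Bachmann and S. Ahmed. Construction of time-varying ISS-Lyapunov functions for impulsive systems. arXiv:2203.08651, 2022.

[2] C. Briat. Convex conditions for robust stability analysis and stabilization of linear aperiodic impulsive and sampled-data systems under dwell-time constraints. *Automatica*, 49, 2013. arXiv:1304.1998.

[3] C. Cai and A. R. Teel. Characterizations of input-to-state stability for hybrid systems. *Systems & Control Letters*, 58(1):47–53, 2009.

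[4] C. Cai, A. R. Teel, and R. Goebel. Smooth Lyapunov functions for hybrid systems, Part II: (Pre)asymptotically stable compact sets. *IEEE Trans. Automat. Control*, 53(3):734–748, 2008.

[5] S. Dashkovskiy and P. Feketa. Input-to-state stability of impulsive systems with different jump maps. arXiv:1605.08632, 2016.

[6] S. Dashkovskiy and M. Kosmykov. Input-to-state stability of interconnected hybrid systems. *Automatica*, 49(4):1068–1074, 2013.

[7] S. Dashkovskiy, M. Kosmykov, A. Mironchenko, and L. Naujok. Stability of interconnected impulsive systems with and without time delays, using Lyapunov methods. *Nonlinear Analysis: Hybrid Systems*, 6(3):899–915, 2012.

[8] S. Dashkovskiy and A. Mironchenko. Input-to-state stability of nonlinear impulsive systems. *SIAM J. Control Optim.*, 51(3):1962–1987, 2013.

[9] S. Dashkovskiy, B. S. Rüffer, and F. R. Wirth. Small gain theorems for large scale systems and construction of ISS Lyapunov functions. *SIAM J. Control Optim.*, 48(6):4089–4118, 2010.

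[10] R. Goebel, R. G. Sanfelice, and A. R. Teel. *Hybrid Dynamical Systems: Modeling, Stability, and Robustness*. Princeton University Press, 2012.

[11] B. Hajek. Extremal splittings of point processes. *Math. Oper. Res.*, 10(4):543–556, 1985.

[12] J. P. Hespanha, D. Liberzon, and A. R. Teel. Lyapunov conditions for input-to-state stability of impulsive systems. *Automatica*, 44(11):2735–2744, 2008.

[13] J. P. Hespanha and A. S. Morse. Stability of switched systems with average dwell-time. In *38th IEEE Conference on Decision and Control*, pages 2655–2660, 1999.

[14] Z.-P. Jiang and T. Liu. Three decades of the nonlinear ISS small-gain theorem: Theory, methodologies and applications. arXiv:2612.33852, 2026.

[15] Z.-P. Jiang, I. M. Y. Mareels, and Y. Wang. A Lyapunov formulation of the nonlinear small-gain theorem for interconnected ISS systems. *Automatica*, 32(8):1211–1215, 1996.

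[16] Z.-P. Jiang, A. R. Teel, and L. Praly. Small-gain theorem for ISS systems and applications. *Math. Control Signals Systems*, 7(2):95–120, 1994.

[17] I. Karafyllis and Z.-P. Jiang. A vector small-gain theorem for general non-linear control systems. *IMA J. Math. Control Inform.*, 28(3):309–344, 2011.

[18] C. Kawan. The small-gain condition for infinite networks modeled on $\ell^\infty$-spaces. arXiv:2503.03925, 2025.

[19] J. F. C. Kingman. A convexity property of positive matrices. *Quart. J. Math.*, 12:283–284, 1961.

[20] D. Liberzon, D. Nešić, and A. R. Teel. Lyapunov-based small-gain theorems for hybrid systems. *IEEE Trans. Automat. Control*, 59(6):1395–1410, 2014.

[21] J. L. Mancilla-Aguilar and H. Haimovich. Uniform input-to-state stability for switched and time-varying impulsive systems. arXiv:1904.03440, 2019.

[22] A. Mironchenko, G. Yang, and D. Liberzon. Lyapunov small-gain theorems for networks of not necessarily ISS hybrid systems. *Automatica*, 88:10–20, 2018. arXiv:1610.01403.

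[23] B. S. Rüffer. Nonlinear left and right eigenvectors for max-preserving maps. In *Positive Systems*, Lecture Notes in Control and Information Sciences 471. Springer, 2017.

[24] E. D. Sontag. Smooth stabilization implies coprime factorization. *IEEE Trans. Automat. Control*, 34(4):435–443, 1989.

[25] G. Yang, D. Liberzon, and A. Mironchenko. Analysis of different Lyapunov function constructions for interconnected hybrid systems. In *55th IEEE Conference on Decision and Control*, pages 465–470, 2016.
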